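# THE OPTIMALITY EQUATION OF DENUMERABLE UNDISCOUNTED SEMI-MARKOV DECISION PROCESSES: A PROOF BY LEAST SUPERSOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federgruen, Schweitzer and Tijms used Tychonoff's fixed point theorem to solve the average return optimality equation of a countable state semi-Markov decision model. Their model has compact action sets and the usual continuity properties. A finite set of states is reached with expected time and absolute reward bounded over the stationary policies, and those of its states that can be positive recurrent communicate. We give an elementary, self-contained proof of their main theorem. At the smallest gain for which the optimality inequality is solvable in a suitable class, one of finitely many least solutions of the inequality solves the equation. The proof does not use their assumption that the expected bounding function is continuous in the action. For the mere existence of a solution, their upper bound on the rewards can be dropped as well.

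*Key words.* Semi-Markov decision models, countable state space, optimality equation, multichain models, supersolutions.

## 1. Introduction

We are concerned with the solvability, in a constant $g$ and a vector $v$, of

$$v_i=\sup_{a\in A(i)}\Big\{r(i,a)-g\tau(i,a)+\sum_{j\in I}p_{ij}(a)v_j\Big\},\qquad i\in I. \tag{1}$$

This is the average return optimality equation of a semi-Markov decision model with countable state space $I$. If the controller takes action $a\in A(i)$ in state $i$, then:

(i) the expected reward is $r(i,a)$ and the expected time to the next decision is $\tau(i,a)$;

(ii) the next state is drawn from the probability distribution $(p_{ij}(a))_{j\in I}$.

Federgruen, Hordijk and Tijms [9] solved (1) for unbounded rewards under a recurrence condition on a finite set, assuming that each stationary policy has one ergodic class. Federgruen, Schweitzer and Tijms [10, Theorem 2] replaced the latter requirement by a communication condition in the spirit of Bather [2]. Their hypotheses are Assumptions 1–4 below: compactness and continuity, recurrence and communication, an upper bound on the rewards, and continuity of an expected bounding function. We prove both parts of their theorem from Assumptions 1–3. Later work on denumerable multichain models includes Deppe [6], Zijm [18], Dekker and Hordijk [4] and Schäl [12]. We have not compared hypotheses with these papers in detail; the contribution claimed here is the proof.

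The proof in [10] builds a compact convex set of vectors, shows that relative value iteration maps it continuously into itself, and applies Tychonoff's fixed point theorem. The usual alternative is the vanishing discount method (cf. Taylor [16], Ross [11], Sennott [15]). It solves a family of discounted problems, bounds their relative values uniformly, extracts a convergent subsequence, and passes to the limit inside the supremum. Both routes interchange a limit with a supremum over actions, and in [10] Assumption 4 justifies this step.

Our argument needs no such interchange and no compact set of vectors. Consider the *supersolutions*, which satisfy the equation with "$\geq$", and take the smallest gain that admits one in a suitable class. For each state $s$ of the finite communicating set, take the least supersolution that vanishes at $s$. If it satisfies the equation at $s$, it does so everywhere. If this failed for every $s$, the average of these vectors would have slack on the whole finite set. Adding a small multiple of the expected entrance time would spread the slack over all states, and the gain could be lowered.

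Several ideas are borrowed. Minimizing the gain over supersolutions is the linear programming viewpoint (cf. Denardo and Fox [5]). Extremal solutions normalized at a point, and averaging to obtain strict inequalities, come from the treatment of the Aubry set in weak KAM theory; see Fathi and Siconolfi [8], Fathi [7] and, in discrete time, Zavidovique [17]. The successful states $s$ are analogous to the critical states of finite models in Schweitzer and Federgruen [14] and Akian and Gaubert [1]. The class $D_1$, the estimate (13) and the use of the entrance time as an upper bound are taken from [10].

The paper is arranged as follows. §2 states the assumptions and proves that the first passage quantities in the theorem are finite. A one-line estimate, (4), replaces the recurrence results that [10] imports for this purpose. §3 proves the main theorem and then removes the upper bound on the rewards. No result of [9] or [10] is used.

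## 2. Preliminaries and notation

ASSUMPTION 1. *Each $A(i)$ is a nonempty compact metric space, on which the real function $r(i,\cdot)$ is upper semicontinuous and the real functions $\tau(i,\cdot)$ and $p_{ij}(\cdot)$, $j\in I$, are continuous. There is an $\epsilon>0$ with $\tau(i,a)\geq\epsilon$ for all $i,a$.*

Upper semicontinuity of $r(i,\cdot)$ will serve only to make this function Borel measurable.

A *stationary policy* $\phi$ draws the action in state $i$ from a fixed distribution $\phi_i$ on $A(i)$. The pure stationary policies form the compact product space $F=\prod_iA(i)$. Let $X_k$ and $a_k$ be the state and action at the $k$th decision. For $S\subseteq I$ let $N(S)=\inf\{k\geq1\mid X_k\in S\}$, with $\inf\emptyset=\infty$. For a measurable function $h(i,a)\geq0$ put

$$U_S^\phi h(i)=E_\phi\Big\{\sum_{k=0}^{N(S)-1}h(X_k,a_k)\Bigm|X_0=i\Big\},\qquad U_Sh(i)=\sup_{f\in F}U_S^fh(i).$$

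ASSUMPTION 2. (a) *For some finite set $K$, the functions $U_K\tau$ and $U_K|r|$ are finite at every state.*

(b) *Let $K^*$ consist of the states of $K$ that are positive recurrent under at least one $f\in F$. For all $i,j\in K^*$, state $j$ is accessible from $i$ under some $f\in F$.*

We use two elementary estimates. First, suppose that $w:I\to[0,\infty]$ satisfies

$$h(i,a)+\sum_{j\notin S}p_{ij}(a)w_j\leq w_i\qquad\text{for all }i,a. \tag{2}$$

Integrating with respect to $\phi_i$ and iterating gives

$$U_S^\phi h\leq w\qquad\text{for every stationary }\phi. \tag{3}$$

Second, let $s\in S$ and $q(\phi)=\mathrm{Prob}_\phi\{N(S)<\infty,\ X_{N(S)}\neq s\mid X_0=s\}$. If $q(\phi)>0$, then

$$U_{S\setminus\{s\}}^\phi h(i)\leq U_S^\phi h(i)+U_S^\phi h(s)/q(\phi),\qquad i\in I. \tag{4}$$

To see this, cut the trajectory up to time $N(S\setminus\{s\})$ at its visits to $S$. Each piece after the first starts in $s$, and the $m$th such piece is present with probability at most $(1-q(\phi))^{m-1}$.

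The first lemma is a standard fact of positive dynamic programming (cf. Blackwell [3]). It requires no assumptions on the model.

LEMMA 1. *The function $w=U_Sh$ satisfies (2).*

PROOF. For $n\geq1$, the contraction principle gives a bounded solution $w^n\geq0$ of

$$w_i^n=\sup_{a\in A(i)}\Big\{\min(h(i,a),n)+(1-1/n)\sum_{j\notin S}p_{ij}(a)w^n_j\Big\}.$$

Successive approximation from $0$ shows that $w^n$ is nondecreasing in $n$. Its limit $w$ satisfies (2) by monotone convergence, so $U_Sh\leq w$ by (3). Given $\delta>0$, choose each $f(i)$ within $\delta/n$ of the supremum. Iteration yields $w^n\leq U_S^fh+\delta$. Hence $w\leq U_Sh$. ∎

LEMMA 2. *Let Assumptions 1–2 hold. Then $U_{K^*}(\tau+|r|)$ is finite at every state, and $K^*\neq\emptyset$.*

PROOF. Let $h=\tau+|r|$, so that $U_Kh$ is finite. We delete the states of $K\setminus K^*$ one at a time. Suppose that $S\subseteq K$, that $U_Sh$ is finite, and that $s\in S\setminus K^*$.

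Since $h\geq\epsilon$, the time $N(S)$ has finite mean under each $f\in F$. If $q(f)=0$, then for the chain started in $s$ this time is the return time to $s$, contradicting $s\notin K^*$. So $q>0$ on $F$. Moreover, $q(f)$ is a sum of probabilities of finite paths, each continuous in $f$. Thus $q$ is lower semicontinuous and has a positive minimum on $F$. By (4), $U_{S\setminus\{s\}}h$ is finite.

This proves the first assertion. The second follows because $U_\emptyset h=\infty$. ∎

ASSUMPTION 3. *The rewards are bounded above: $M\overset{\rm def}{=}\max\{0,\sup_{i,a}r(i,a)\}<\infty$.*

The theorem of [10] is stated for the model obtained by Schweitzer's data transformation [13]. Fix $\theta$ with $0<\theta<\inf_{i,a}\tau(i,a)/(1-p_{ii}(a))$, and put

$$\tilde r(i,a)=\frac{r(i,a)}{\tau(i,a)},\qquad \tilde p_{ij}(a)=\delta_{ij}+\frac{\theta}{\tau(i,a)}\big(p_{ij}(a)-\delta_{ij}\big). \tag{5}$$

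Then $\tilde r\leq\tilde M\overset{\rm def}{=}M/\epsilon$. (This bound relies on $M\geq0$, which is implicit in [10].) We write $\tilde U$ for $U$ computed with the transition probabilities $\tilde p$. Lemma 1, (3) and (4) apply to $\tilde U$ as well. The transformed optimality equation is

$$v_i=\sup_{a\in A(i)}\Big\{\tilde r(i,a)-g+\sum_j\tilde p_{ij}(a)v_j\Big\},\qquad i\in I. \tag{6}$$

Fix any stationary policy $\psi^*$ under which the states of $K^*$ are accessible from each other. One is obtained by mixing, in every state, the finitely many policies supplied by Assumption 2(b), and every policy $\psi^*$ allowed in [10] qualifies. The transformation preserves accessibility, since for $i\neq j$ we have $\tilde p_{ij}(a)>0$ exactly when $p_{ij}(a)>0$. Following [10], define for $i\in I$ and $j\in K^*$

$$z^*(i)=\tilde U_{K^*}1(i),\qquad \rho^*_{ij}=\tilde U^{\psi^*}_{\{j\}}(|\tilde r|+\tilde M)(i),\qquad \mu^*(i)=z^*(i)+\max_{j\in K^*}\rho^*_{ij}. \tag{7}$$

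Note that $\rho^*_{ij}\geq0$ and $\mu^*\geq z^*\geq1$.

LEMMA 3. *Let Assumptions 1–3 hold. Then $\mu^*(i)$ and $\sum_j\tilde p_{ij}(a)\mu^*(j)$ are finite for all $i,a$.*

PROOF. Let $\eta=U_{K^*}(\tau+|r|)$, which is finite by Lemma 2. Put $w=\eta/\epsilon$ on $K^*$ and $w=\eta/\theta$ elsewhere. Divide the inequality of Lemma 1 for $\eta$ by $\tau(i,a)$ and use (5) to obtain

$$1+|\tilde r(i,a)|+\sum_{j\notin K^*}\tilde p_{ij}(a)w_j\leq w_i\qquad\text{for all }i,a. \tag{8}$$

By (3), $\tilde U_{K^*}^\phi(1+|\tilde r|)\leq w$ for every stationary $\phi$. In particular $z^*\leq w$.

Now fix $j\in K^*$, take $\phi=\psi^*$, and use (4) to delete the other states $s$ of $K^*$ one at a time. At each step $q(\psi^*)>0$, because a shortest path from $s$ to $j$ does not revisit $s$. Hence $\rho^*_{ij}\leq(1+\tilde M)(w_i+c)$ for a constant $c$. As $w\geq1$, the function $\mu^*$ is at most a constant multiple of $w$. Finally, $\sum_j\tilde p_{ij}(a)w_j\leq w_i+\max_{K^*}w$ by (8). ∎

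## 3. The average return optimality equation

For comparison we record the remaining hypothesis of [10]. It is not used below.

ASSUMPTION 4. *For each $i$, the function $a\mapsto\sum_jp_{ij}(a)\mu^*(j)$ is continuous.*

Inequalities between vectors are componentwise, and a scalar added to a vector is added to each component. For $x\in\mathbb R^I$ with $x/\mu^*$ bounded below, Lemma 3 allows us to define

$$Tx_i=\sup_{a\in A(i)}\Big\{\tilde r(i,a)+\sum_j\tilde p_{ij}(a)x_j\Big\}\in(-\infty,\infty]. \tag{9}$$

The operator $T$ is monotone and convex, and $T(x+c)=Tx+c$ for scalars $c$. Equation (6) reads $Tv=v+g$.

Fix $i^*\in K^*$. Let $R^*=\max_{i,j\in K^*}\rho^*_{ij}$, and let $V^*$ be the set of $x$ with $\sup_i|x_i|/\mu^*(i)<\infty$. The theorem concerns the operator $Qx=Tx-Tx_{i^*}$ on $D=D_1\cap D_2\cap D_3\cap D_4$, where

$$\begin{aligned}
D_1&=\{x\in\mathbb R^I\mid x_i\geq x_j-\rho^*_{ij}\ \text{ for }i\in I,\ j\in K^*\},\\
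D_2&=\{x\in V^*\mid Tx\leq x+\tilde M\},\\
D_3&=\{x\in\mathbb R^I\mid x_i-x_j\leq(\tilde M+2R^*)z^*(i)\ \text{ for }i\notin K^*,\ j\in K^*\},\\
D_4&=\{x\in\mathbb R^I\mid x_{i^*}=0\}.
\end{aligned} \tag{10}$$

Only $D_1$ enters our construction. The operator $T$ is defined on it, and for $g\leq\tilde M$ we consider the set of supersolutions

$$H(g)=\{x\in D_1\mid Tx\leq x+g\}. \tag{11}$$

These sets grow with $g$ and are invariant under the addition of scalars. Also $0\in H(\tilde M)$.

Let $\chi$ be the indicator of $K^*$, let $z=(1-\chi)z^*$, and let $B=\max_{K^*}z^*$. The set $D_1$ is convex and contains the constant vectors. It is closed under pointwise infima and limits, provided these are real valued. It is also closed under the addition of $\lambda z$ for $\lambda\geq0$, since $z$ is nonnegative and vanishes on $K^*$.

We need two inequalities for $x\in D_1$. Lemma 1 with $h=1$ gives $\sum_j\tilde p_{ij}(a)z_j\leq z^*(i)-1$, and therefore

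$$T(x+\lambda z)\leq Tx+\lambda(z-1+B\chi),\qquad\lambda\geq0. \tag{12}$$

Next, let $j\in K^*$. By the definition of $D_1$, we have $Tx_i\geq x_j-|\tilde r(i,a)|-\sum_{t\neq j}\tilde p_{it}(a)\rho^*_{tj}$ for every $a\in A(i)$. Integrate with respect to $\psi^*_i$. Conditioning on the first transition in (7) identifies the result as

$$Tx_i\geq x_j+\tilde M-\rho^*_{ij},\qquad i\in I,\ j\in K^*. \tag{13}$$

THEOREM 1. *Let Assumptions 1–3 hold.*

(a) *If $H(g)\neq\emptyset$, then $g\geq\tilde M-R^*$, and $T$ maps $H(g)$ into itself.*

(b) *If $H(g)\neq\emptyset$ and $s\in K^*$, then $\{x\in H(g)\mid x_s=0\}$ has a least element $v=v^{g,s}$. It satisfies*

$$v_i-v_j\leq R^*+R^*z_i,\qquad i\in I,\ j\in K^*. \tag{14}$$

(c) *There is a smallest number $g^*\leq\tilde M$ with $H(g^*)\neq\emptyset$.*

PROOF. (a) Let $x\in H(g)$. Then $Tx$ is real valued, and (13) with $i=j$ gives $g\geq\tilde M-R^*$. Since $x_j+\tilde M\geq Tx_j$, (13) also gives $Tx\in D_1$. By monotonicity, $T(Tx)\leq Tx+g$.

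(b) Let $v$ be the pointwise infimum of the set. It is real valued because $v_i\geq-\rho^*_{is}$, so $v\in D_1$. Every member $x$ satisfies $Tv\leq Tx\leq x+g$. Hence $Tv\leq v+g$, and $v$ is the least element.

Let $m=\max_{K^*}v$ and $y=m+R^*z\in D_1$. By (12) and (a),

$$Ty_i\leq m+\tilde M+R^*(z_i-1)\leq y_i+g,\qquad i\notin K^*.$$

The vector $x=\min(v,y)$ lies in $D_1$ and equals $v$ on $K^*$. Thus $Tx\leq\min(Tv,Ty)\leq x+g$ and $x_s=0$. By minimality, $v\leq y$. Since $v\in D_1$, we have $m\leq v_j+R^*$ for $j\in K^*$, and (14) follows.

(c) By (a), $g^*=\inf\{g\leq\tilde M\mid H(g)\neq\emptyset\}$ is finite. Take a nonincreasing sequence $g_n\to g^*$ with $H(g_n)\neq\emptyset$, and fix $s\in K^*$. The vectors $x^n=v^{g_n,s}$ are nondecreasing in $n$, and by (14) they are at most $R^*+R^*z$. So they have a limit $x\in D_1$. For each fixed $i$ and $a$, apply monotone convergence to

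$$\tilde r(i,a)+\sum_j\tilde p_{ij}(a)x^n_j\leq x^n_i+g_n.$$

This gives $x\in H(g^*)$. ∎

THEOREM 2 (MAIN THEOREM; cf. [10, Theorem 2]). *Let Assumptions 1–3 hold.*

(a) *The operator $Q$ has a fixed point in $D$.*

(b) *Equation (6) has a solution $(g^*,v)$ with $\sup_i|v_i|/\mu^*(i)<\infty$.*

PROOF. Take $g^*$ from Theorem 1(c) and write $v^s=v^{g^*,s}$. We claim that $(Tv^s)_s=g^*$ for some $s\in K^*$.

Suppose not. Then for every $s\in K^*$ the inequality $Tv^s\leq v^s+g^*$ is strict in component $s$. By convexity, the average $x=|K^*|^{-1}\sum_{s\in K^*}v^s$ lies in $D_1$ and satisfies

$$Tx\leq x+g^*-\lambda B\chi$$

for some $\lambda>0$. Now (12) yields

$$T(x+\lambda z)\leq(x+\lambda z)+g^*-\lambda.$$

So $H(g^*-\lambda)\neq\emptyset$, contrary to the choice of $g^*$. This proves the claim.

For such an $s$, the vector $Tv^s-g^*$ vanishes at $s$, belongs to $H(g^*)$ by Theorem 1(a), and is at most $v^s$. By minimality it equals $v^s$. Hence $v=v^s-v^s_{i^*}$ satisfies

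$$Tv=v+g^*,\qquad Qv=v,\qquad v\in D_1\cap D_4.$$

By (14), $v_i-v_j\leq2R^*z^*(i)$ for all $i\in I$ and $j\in K^*$, so $v\in D_3$. Taking $j=i^*$ here and in the definition of $D_1$ gives $-\mu^*\leq v\leq2R^*\mu^*$. Thus $v\in V^*$, and $v\in D_2$ because $g^*\leq\tilde M$. ∎

This completes the proof of the theorem of [10]. We now return to the original equation, for whose solvability Assumption 3 is not needed either.

THEOREM 3. *Let Assumptions 1–2 hold. Then (1) has a real valued solution for which all the series in (1) converge absolutely.*

PROOF. Suppose first that Assumption 3 holds. Take $(g^*,v)$ from Theorem 2 and put $x=\theta v$. By (5) and Lemma 3, $\sum_jp_{ij}(a)|x_j|<\infty$, and (6) becomes

$$\sup_{a\in A(i)}\frac{r(i,a)-g^*\tau(i,a)+\sum_jp_{ij}(a)x_j-x_i}{\tau(i,a)}=0.$$

The denominator is positive and bounded on the compact set $A(i)$. Hence the numerator also has supremum $0$, which is (1).

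In general, let $w=U_K(\tau+|r|)$. Write $w=b+u$, where $b$ vanishes outside $K$ and $u$ vanishes on $K$. By Lemma 1, $d(i,a)\overset{\rm def}{=}w_i-\sum_jp_{ij}(a)u_j\geq|r(i,a)|$. Define new rewards

$$r'(i,a)=r(i,a)+\sum_jp_{ij}(a)u_j-u_i=r(i,a)-d(i,a)+b_i.$$

Then $r'\leq\max_Kw$ and $|r'|\leq2d+b$. We have $U_Kd\leq w$ by (3), and $U_Kb=b$. So $U_K|r'|\leq3w$, and $r'$ satisfies Assumptions 2–3. It is Borel measurable in $a$, which is the only regularity of the rewards that we have used. The first case therefore gives a solution $(g,x)$ of (1) for $r'$, and $(g,x+u)$ solves (1) for $r$. ∎

Theorems 2 and 3 do not assert that the suprema are attained. The results of [10] on optimal policies use attainment, and without Assumption 4 it can fail.

EXAMPLE 1. Let $I=\{0,1,2,\dots\}$ and $\tau\equiv1$. Each state $n\geq1$ has one action, which earns $1$ and leads to $n-1$. Let $A(0)=\{0\}\cup\{1/n\mid n\geq1\}$ and $r(0,a)=-a$. Action $0$ keeps the system in state $0$. Action $1/n$ moves it to $n$ with probability $1/n$ and otherwise keeps it in $0$.

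Assumptions 1–3 hold with $K=\{0\}$. Assumption 4 fails at $a=0$, since $\mu^*(n)\geq n$. With $v_0=0$, equation (1) forces $v_n=n(1-g)$ and $\max\{-g,\,1-2g\}=0$. The solution is $g=1/2$, $v_n=n/2$, and no action attains the supremum in state $0$.
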